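# Universality of the Factorization Constraints of Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that an ideal basis of a binary graphical model with $d$ parameters yields, by substitution, an ideal basis of every toric ideal whose matrix has size at most $d^{1-o(1)}$. This holds for almost every graph and for the model of $n$ non-interacting pairs, and the exponent is optimal. For every graph, the degree of the equations that characterize factorization is at least exponential in the number of cliques divided by a quasi-polynomial in the number of variables.

## 1 Introduction

This paper concerns the polynomial equations that a discrete distribution satisfies when it factors according to an undirected graph $G$. For strictly positive distributions, the Hammersley-Clifford Theorem reduces them to quadratic equations expressing conditional independence. Geiger, Meek, and Sturmfels (2002) removed the positivity assumption by using a basis of a toric ideal $I_G$. They asked for an explicit basis for arbitrary $G$. They also singled out the graph $O_n$ of $n$ non-interacting pairs of binary variables, for which they found a basis element of degree $2^n$ and left the same question open.

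We show that this special case already contains the basis problem for all toric ideals. We construct substitutions of zeros and monomials that turn every basis of $I_G$ into a basis of the toric ideal of a prescribed integer matrix $B$. The matrices covered are listed below. Here $d$ is the number of parameters, $M$ is the number of cliques, and $c$ is an absolute constant.

| Graph | Matrices $B$ |
|---|---|
| $O_n$, for which $d=3^n$ | all of size at most $d/n^{c}$ |
| almost every graph on $n$ vertices | all of size at most $d/n^{c\log\log n}=d^{1-o(1)}$ |
| every graph on $n$ vertices | all with at most $n$ rows and size at most $M/n^{c\log n}$ |

No graph can cover all matrices up to a size much larger than $d\log d$, so the first two bounds are nearly tight. In particular, the degree needed for $O_n$ is $2^{3^{n+O(\log n)}}$. The graph $O_n$ also admits a distribution with an admissible support that satisfies every valid equation up to a degree of this order and still does not factor.

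Earlier work on these bases, which also supply the moves of the sampling method of Diaconis and Sturmfels (1998), has followed two lines. One gives bases or degree bounds for structured families. These include decomposable graphs (Dobra 2003; Geiger, Meek, and Sturmfels 2006), cycles and series-parallel graphs (Develin and Sullivant 2003; Král', Norine, and Pangrác 2010), and families with large symmetry groups (Hillar and Sullivant 2012; Draisma and Oosterhof 2018). The other builds a model around a given linear system. De Loera and Onn (2006), whose work is the closest to ours, showed that every integer vector appears in a basis element for three-way tables with sufficiently many states. Writing their states in binary gives specially built graphs with doubly exponential degrees. Petrović, Thoma, and Vladoiu (2019) encoded arbitrary toric ideals by hypergraphs. In our results the graph is given in advance, and the encoding can use nearly all of its parameters.

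Section 2 fixes notation and defines the substitutions. Section 3 reduces their construction to a routing problem on the complete subsets of a graph, and Section 4 solves that problem in the three cases above. Section 5 draws the consequences for theorems of Hammersley-Clifford type, and Section 6 states a remaining question.

## 2 Technical Background

All variables are binary, and we identify a state with the set of variables that take the value one. A vertex set is *complete* if its members are pairwise adjacent; this includes the empty set. A *clique* is a maximal complete set. We write $d(G)$ for the number of complete sets and $M(G)$ for the number of cliques. We abbreviate $F\cup\{i\}$ and $F\setminus\{i\}$ to $F+i$ and $F-i$. Logarithms have base two, and all implied constants are absolute.

A *table* is an integer-valued function $f$ on the states, and $\delta_x$ is the indicator table of the state $x$. Put
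$$\sigma_S(f)=\sum_{x\supseteq S}f(x),\qquad L(G)=\{f:\sigma_S(f)=0\text{ for all complete }S\}.$$
By inclusion and exclusion, $L(G)$ consists of the tables whose clique marginals vanish. It is therefore the integer kernel of the model matrix $A(G)$, whose rank is $d(G)$.

The *toric ideal* $I_B\subseteq\mathbf R[y_1,\dots,y_m]$ of an integer $r\times m$ matrix $B$ is spanned by the binomials $y^u-y^v$ with $Bu=Bv$. The *size* of $B$ is $r+m$ plus the total number of binary digits in its nonzero entries. We write $I_G$ for the toric ideal of $A(G)$, a homogeneous ideal in indeterminates $p_x$. Let $\mu(G)$ be the least degree bound under which $I_G$ has a basis.

The toric ideal of a $d\times m$ matrix of rank $d$ is generated in degree at most $(d+1)(m-d)D$, where $D$ is the largest absolute value of a maximal minor (Sturmfels 1996, Theorem 4.7). Applying this and Hadamard's inequality to the zero-one matrix of the maps $\sigma_S$ gives
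$$\mu(G)\le 2^{\,3d(G)\log d(G)}.\tag{1}$$

A set of states is *nice* if it can be defined by conditions each of which involves only the variables of one complete set. The *nice closure* of a set $R$ consists of the states $x$ such that, for every complete $S$, some $x'\in R$ has $x'\cap S=x\cap S$. Geiger, Meek, and Sturmfels (2002, 2006) proved that a distribution $P$ is a limit of distributions that factor according to $G$ if and only if $I_G$ vanishes at $P$. They also proved that $P$ itself factors if and only if, in addition, its support is nice.

The *join* $G*H$ is the disjoint union of $G$ and $H$ together with all edges between them.

**Example 1** *The graph $O_n$ is the join of $n$ pairs of non-adjacent vertices. A set is complete when it has at most one vertex from each pair. Thus $d(O_n)=3^n$ and $O_{k+l}=O_k*O_l$.*

We say that $G$ *realizes* the $r\times m$ matrix $B$ if there are a nice set $U$, subsets $T_1,\dots,T_m$ of $U$, and states $x_1,\dots,x_m$ with $x_i\in T_j$ exactly when $i=j$, such that the following hold.

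- **(R1)** If $f\in L(G)$ is supported on $U$, then the vector with entries $\sum_{x\in T_j}f(x)$ lies in $\ker B$.
- **(R2)** For every integer vector $w\in\ker B$ there is an $f\in L(G)$ supported on $U$ such that, for all $j$, $f(x_j)=w_j$ and $f$ vanishes on the rest of $T_j$.

A realization in an induced subgraph is also a realization in $G$, with the remaining variables set to zero. To a realization we attach the substitution
$$\pi(p_x)=\prod_{j:\,x\in T_j}y_j\quad\text{for }x\in U,\qquad \pi(p_x)=0\quad\text{for }x\notin U.\tag{2}$$

**Lemma 1** *If $G$ realizes $B$, then $\pi(I_G)=I_B$, and $\pi$ maps every ideal basis of $I_G$ to an ideal basis of $I_B$.*

*Proof:* Let $u,v$ be non-negative tables with $u-v\in L(G)$. They have the same clique marginals and $U$ is nice, so either both or neither are supported on $U$. In the first case $\pi(p^u-p^v)\in I_B$ by (R1). In the second case it is zero. Hence $\pi(I_G)\subseteq I_B$. Since $\pi(p_{x_j})=y_j$, the map $\pi$ is onto and $\pi(I_G)$ is an ideal. Splitting the table in (R2) into positive and negative parts shows that this ideal contains $y^{w^+}-y^{w^-}$ for every integer $w\in\ker B$. These binomials generate $I_B$. //

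The same argument shows that the ideal of a model with larger state spaces maps onto the binary one. Our lower bounds therefore hold for all state spaces with at least two states per variable.

A *simple system* is a set of equations, each saying that a sum of one, two or three distinct unknowns is zero, in which each unknown occurs in one, two or three equations. An *incidence* is an occurrence of an unknown in an equation. The system *represents* $B$ if it has $m$ distinguished unknowns such that, over every abelian group $\Lambda$, its solutions project onto $\{w\in\Lambda^m:Bw=0\}$. The next lemma is the usual reduction by binary expansion, also used by De Loera and Onn.

**Lemma 2** *A matrix $B$ with $r$ rows and size $N$ is represented by a simple system with $O(N)$ unknowns and equations. These can be arranged in one list so that each gap in the list is crossed by $O(r)$ incidences.*

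*Proof:* We compute $Bw$ with memory cells $u,a_1,\dots,a_r$, starting from $a_e=0$. For each column $j$, load $w_j$ into $u$ and run through the binary positions of that column from the lowest, using at least one position. At each position, execute $a_e\leftarrow a_e\pm u$ for every row $e$ whose entry has a digit one there, with the sign of that entry. Then execute $u\leftarrow2u$. At the end require $a_e=0$ for all $e$.

Each instruction introduces new unknowns for the cells it touches. The first kind gives the equations $a'=a\pm u$ and $u'=u$. The second gives $\tilde u=u$ and $u'=u+\tilde u$. Every unknown then occurs in between one and three equations. Move all terms to one side, and replace each term $-v$ by a new unknown $\bar v$ with the equation $v+\bar v=0$. The result is a simple system that represents $B$.

List its unknowns and equations in the order of execution. An incidence that crosses a gap belongs to the current instruction or involves the current content of one of the $r+1$ cells. //

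## 3 Matrices that a Graph Realizes

We first show that a few non-interacting pairs, joined to a graph $H$, can impose any small system of linear equations on the marginals of tables of $H$.

**Lemma 3** *Let $E$ be an integer matrix of size $N$ with $s$ columns. There are $k=O(\log N)$ and distinct states $\xi_1,\dots,\xi_s$ of $O_k$ with the following property. Let $H$ be any graph and let $Z_1,\dots,Z_s$ be nice sets of states of $H$. Then $O_k*H$ has a nice set $U$, containing $\xi_j\cup z$ for all $z\in Z_j$, such that tables $f_1,\dots,f_s$ of $H$ have the form $f_j(z)=f(\xi_j\cup z)$ for some $f\in L(O_k*H)$ supported on $U$ if and only if*
$$\operatorname{supp}(f_j)\subseteq Z_j\ \text{ for all }j,\qquad \sum_jE_{ej}f_j\in L(H)\ \text{ for all }e.\tag{3}$$

*Proof:* Let $\Lambda$ be the group of tables of $H$ modulo $L(H)$. By Lemma 2 applied over $\Lambda$, we may assume that $E$ is the matrix of a simple system. For each added unknown, $Z_j$ is the set of all states.

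In a graph $O_l$, choose independently and uniformly a clique $C_e$ for each equation and a clique $D_j$ for each unknown. Let $Q_j$ be the union of $D_j$ and the cliques $C_e$ of the equations containing $j$. This is a union of at most four cliques, so any other chosen clique lies in $Q_j$ with probability at most $(15/16)^l$. Two chosen cliques coincide with probability $2^{-l}$. For some $l=O(\log N)$ we can therefore fix a choice in which none of these events occurs. The states $Q_j$ are then distinct and not complete, and $C_e\subseteq Q_j$ exactly when $j$ occurs in $e$.

Let $R$ consist of the states $Q_j$ and all complete sets of $O_l$ other than the $C_e$. We claim that given values $h(Q_j)\in\Lambda$ extend to a function $h:R\to\Lambda$ with
$$\sum_{Q\in R,\ Q\supseteq S}h(Q)=0\quad\text{for all complete }S\tag{4}$$
if and only if they solve the system $E$. Indeed, (4) for $S=C_e$ is equation $e$. For the other complete sets $S$, taken in order of decreasing cardinality, (4) simply defines $h(S)$.

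Now add a non-interacting pair $\{a_v,b_v\}$ for each vertex $v$ of $O_l$, which gives $O_k$ with $k=3l$. Let $X$ and $Y$ be the sets of all $a_v$ and all $b_v$, and let $Y_Q=\{b_v:v\in Q\}$. Put $Z_Q=Z_j$ if $Q=Q_j$, and let $Z_Q$ be the set of all states of $H$ for the other $Q\in R$. Define
$$U=\{x\cup Y_Q\cup Q\cup z:\ x\subseteq X,\ Q\in R,\ z\in Z_Q\},\qquad \xi_j=X\cup Y_{Q_j}\cup Q_j.$$
The set $U$ is nice, because $Q$ can be read from the complete set $Y$, whose vertices are adjacent to all of $O_l*H$.

For a table $f$ supported on $U$, write $f_Q(z)=f(X\cup Y_Q\cup Q\cup z)$. A complete set containing $X$ has no vertex of $Y$. It thus has the form $X\cup S\cup F$, with $S$ complete in $O_l$ and $F$ complete in $H$, and
$$\sigma_{X\cup S\cup F}(f)=\sigma_F\Big(\sum_{Q\in R,\ Q\supseteq S}f_Q\Big).\tag{5}$$
If $f\in L(O_k*H)$, then the classes of the $f_Q$ in $\Lambda$ satisfy (4), and (3) follows.

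Conversely, given (3), extend the $f_j$ to tables $f_Q$ whose classes satisfy (4). Set
$$f(x\cup Y_Q\cup Q\cup z)=(-1)^{|X\setminus x|}f_Q(z)$$
and let $f$ vanish off $U$. For complete sets containing $X$, the sums (5) vanish. For every other complete set, the corresponding sum vanishes on summing over $x$. Hence $f\in L(O_k*H)$. //

Each equation in (3) acts at all complete sets of $H$ at once. We use this to impose a very large system by means of a small one.

Let $\Gamma(H)$ be the graph whose vertices are the complete sets of $H$. Two complete sets $F$ and $F+i$ are adjacent in $\Gamma(H)$ if $F+j$ is complete for some vertex $j\ne i$ that is not adjacent to $i$. The four states $F$, $F+i$, $F+j$, $F+i+j$ are then those of a cross-product difference.

A *routing* of a simple system in $H$ places each unknown and each equation at a vertex of $\Gamma(H)$, and assigns to each incidence a walk from the place of the unknown to the place of the equation. Its *load* is the largest total number of visits of these walks to one vertex, endpoints included.

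**Theorem 4** *There is a constant $c_0$ with the following property. Let $b\ge2$. Suppose that a simple system representing $B$ has a routing in $H$ of load at most $b$ that visits only sets with at most $b$ elements. Then $O_k*H$ realizes $B$ for every $k\ge c_0\log b$.*

*Proof:* We first rewrite the system so that each unknown $v$ has a position $z_v$, which is a state of $H$, and each relation involves only nearby positions. The original unknowns are positioned at their places.

For an incidence of $u$ in $e$ with walk $F_0,\dots,F_t$, put $u_0=u$, introduce unknowns $u_1,\dots,u_t$ at $F_1,\dots,F_t$, and replace $u$ by $u_t$ in $e$. The equation $e$ becomes a *sum relation*. All its unknowns have the same position, which we call its *base*. Each step of the walk joins unknowns at some $F$ and $F+i$. Choose $j$ as in the definition of $\Gamma(H)$, introduce two more unknowns at $F+j$ and $F+i+j$, and require all four to be equal. This is a *square relation*, with base $F$. The new system has the same solutions on the original unknowns. Each unknown lies in at most three relations, and each set is the base of at most $3b$ relations.

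For a relation $q$ with base $F_q$, and integer values $w_v$ of the unknowns, define
$$\tau_q(w)=\sum_{v\in q}\varepsilon_{qv}\,w_v\,\delta_{z_v}.$$
Here $\varepsilon_{qv}=-1$ at the positions $F+i$ and $F+j$ of a square, and $\varepsilon_{qv}=1$ otherwise. If $w$ satisfies $q$, then $\tau_q(w)\in L(H)$. For a sum relation this table is zero, and for a square the reason is that no complete set contains both $i$ and $j$. Conversely, $w$ satisfies $q$ whenever
$$\sigma_S(\tau_q(w))=0\quad\text{for all complete }S\supseteq F_q.\tag{6}$$
To see this, take $S=F_q$, and for a square also $S=F+i$ and $S=F+j$.

Next we color the unknowns. Draw an arc from $v'$ to $v\ne v'$ if $|z_{v'}|=|z_v|$ and $z_{v'}$ contains the base of a relation containing $v$. Such a base is obtained from $z_{v'}$ by deleting at most two elements, so every out-degree is $O(b^3)$. A directed graph with out-degrees at most $\Delta$ has a proper coloring with $2\Delta+1$ colors. Making $|z_v|$ part of the color, we obtain $O(b^4)$ colors such that
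$$z_{v'}\not\supseteq F_q\quad\text{whenever }v\in q\text{ and }v'\ne v\text{ has the color of }v.\tag{7}$$
In particular, the unknowns of one relation have distinct colors.

Number the at most three relations containing each unknown. The *type* of a relation $q$ records, for each $v\in q$, the color of $v$, the sign $\varepsilon_{qv}$, and the number of $q$ at $v$. There are $b^{O(1)}$ types, and no unknown lies in two relations of the same type. Let $\varepsilon_{\theta\gamma}$ be the sign attached to the color $\gamma$ in the type $\theta$, or zero if $\gamma$ does not occur in $\theta$.

We apply Lemma 3 with one table $f_\gamma$ for each color and one table $g_\theta$ for each type. The set $Z_\gamma$ is the nice closure of the positions of the unknowns of color $\gamma$. The nice set $Z_\theta$ consists of the states that contain no base of a relation of type $\theta$. The equations are
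$$\sum_\gamma\varepsilon_{\theta\gamma}f_\gamma-g_\theta\in L(H)\quad\text{for every type }\theta.\tag{8}$$
This system has size $b^{O(1)}$, so the lemma needs only $O(\log b)$ pairs. It provides the set $U$ and the states $\xi_\gamma$. If the $j$-th distinguished unknown is $v$, of color $\gamma$, put
$$x_j=\xi_\gamma\cup z_v,\qquad T_j=\{\xi_\gamma\cup z:\ z\in Z_\gamma,\ z\supseteq z_v\}.$$
By (7), $x_i\in T_j$ exactly when $i=j$.

To verify (R1), consider tables supported on the sets $Z_\gamma$ and $Z_\theta$ that satisfy (8). Let $v\in q$ have color $\gamma$, and let $S\supseteq F_q$ be complete. A state $z\in Z_\gamma$ agrees on $S$ with the position of some unknown of color $\gamma$. If $z\supseteq F_q$, then that unknown is $v$, by (7). Therefore
$$\sigma_S(f_\gamma)=\begin{cases}\sigma_{F_q}(f_\gamma)&\text{if }S\subseteq z_v,\\0&\text{otherwise.}\end{cases}\tag{9}$$
Define $w_v=\sigma_{F_q}(f_\gamma)$. This does not depend on $q$. If $z_v$ is complete, it equals $\sigma_{z_v}(f_\gamma)$ by (9), and otherwise $v$ lies in only one relation.

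Now apply $\sigma_S$ to equation (8) for the type $\theta$ of $q$. We have $\sigma_S(g_\theta)=0$ by the definition of $Z_\theta$, so (9) gives (6). Hence $w$ satisfies every relation. Its distinguished coordinates are the sums over the sets $T_j$, which proves (R1).

To verify (R2), extend an integer vector of $\ker B$ to a solution $w$ of all relations, and put
$$f_\gamma=\sum_{v\text{ of color }\gamma}w_v\delta_{z_v},\qquad g_\theta=\sum_\gamma\varepsilon_{\theta\gamma}f_\gamma-\sum_{q\text{ of type }\theta}\tau_q(w).$$
Then (8) holds, and $f_\gamma$ is supported on $Z_\gamma$. In $g_\theta$, the term of each unknown that lies in a relation of type $\theta$ cancels. Each remaining unknown shares its color with a different unknown in every relation of type $\theta$. Its position thus lies in $Z_\theta$, by (7). Lemma 3 now gives a table $f\in L(O_k*H)$ supported on $U$. By (7) again, $f$ has the prescribed value at $x_j$ and vanishes on the rest of $T_j$. //

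## 4 The Universality Theorems

It remains to find routings of small load. The next lemma follows the randomized routing of Valiant and Brebner (1981).

**Lemma 5** *Let $\nu$ be a probability distribution on the vertices of $\Gamma(H)$, and let $T\ge2$. Suppose that any two sets $F,F'$ in its support are joined by a random sequence $F=F_0,\dots,F_T=F'$ whose consecutive terms are equal or adjacent. Suppose also that $\Pr(F_t=S)\le\rho$ for all $t$ and $S$ when $F,F'$ are drawn independently from $\nu$. Then every simple system with at most $1/\rho$ incidences has a routing along such sequences with load $O(T\log(T\,d(H)))$.*

*Proof:* Place the unknowns and equations independently according to $\nu$, and draw the sequences independently given the places. The incidences form a bipartite graph of maximum degree three, so they split into three matchings. The sequences of one matching are independent. The probability that at least $\lambda$ of them are at a given set at a given time is therefore at most $1/\lambda!$. There are $3(T+1)d(H)$ choices of a matching, a time and a set. For some $\lambda=O(\log(T\,d(H)))$, with positive probability none of these events occurs. The load is then at most $3(T+1)\lambda$. //

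**Theorem 6** *There is a constant $c$ such that, for all large $n$, the graph $O_n$ realizes every integer matrix of size at most $3^n/n^c$.*

*Proof:* Write $O_n=O_k*O_l$. Any two complete sets $F$ and $F+i$ of $O_l$ are adjacent in $\Gamma(O_l)$, with the partner of $i$ serving as $j$. Let $\nu$ be uniform on the $3^l$ complete sets. To pass from $F$ to $F'$, treat the pairs in order. In each pair, first delete the vertex of $F$, if any, and then insert the vertex of $F'$, if any. At every time, the intersections of the current set with at least $l-1$ of the pairs are independent and uniform.

Lemma 5 thus applies with $T=2l$ and $\rho=3^{1-l}$, and gives load $O(n^2)$. Theorem 4 then requires only $k=O(\log n)$. By Lemma 2, all matrices of size up to a constant multiple of $3^{n-k}$ are realized. //

For random graphs we route along random walks, as Broder, Frieze, and Upfal (1994) did in expanders. We use the following result of Alev and Lau (2020, Corollary 1.6).

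Suppose that every complete set of $H$ with fewer than $s$ elements lies in one with $s$ elements. Let $H_S$ be the subgraph induced on the common neighbors of $S$. The *down-up walk* on complete $s$-sets deletes a uniformly chosen element and then moves to a uniformly chosen complete $s$-set containing the remainder. Its transition matrix is symmetric and positive semidefinite. Assume that $H_S$ is connected for all complete $S$ with $|S|\le s-2$, and that the simple random walk on $H_S$ has second eigenvalue at most $1/s$ when $|S|=s-2$. Then the down-up walk has second eigenvalue at most $1-1/s^2$.

**Theorem 7** *There is a constant $c$ such that, with probability tending to one, a uniformly random graph $G$ on $n$ vertices has $d(G)=n^{(1/2+o(1))\log n}$ and realizes every integer matrix of size at most $d(G)/n^{c\log\log n}$.*

*Proof:* All assertions about $G$ below hold with probability tending to one. Put $\ell=\log n$ and $k=\lceil7c_0\log\ell\rceil$. The expectation of $d(G)$ is at most $\sum_tn^t2^{-t(t-1)/2}$, so Markov's inequality gives
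$$\log d(G)\le\ell^2/2+O(\ell).\tag{10}$$

Split the vertices into two halves, and divide the first half into disjoint sets of $2k$ vertices. Each of these induces $O_k$ with probability at least $2^{-2k^2}=n^{-o(1)}$, so one of them does. It has $n'\ge n4^{-k-1}$ common neighbors in the second half. These induce a uniformly random graph $H$, and $O_k*H$ is an induced subgraph of $G$.

Choose $s$ with $\ell^{13}\le n'2^{-s}<2\ell^{13}$, so that $s=\ell-O(\log\ell)$, and put $\eta=\ell^{-5}$. Every set of $t\le s$ vertices of $H$ has $(1\pm\eta)n'2^{-t}$ common neighbors in $H$. Indeed, there are $2^{O(\ell^2)}$ such sets, and by Chernoff's bound each fails with probability $2^{-\Omega(\ell^3)}$.

It follows that complete sets with fewer than $s$ elements can be extended. It also follows that complete sets $F$ and $F+i$ with at most $s$ elements are adjacent in $\Gamma(H)$, since $F$ has about twice as many common neighbors as $F+i$. The number $J$ of complete $s$-sets is at least $((1-\eta)n')^s2^{-s(s-1)/2}/s!$, so
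$$\log J\ge\ell^2/2-O(\ell\log\ell).\tag{11}$$

For complete $S$ with $|S|\le s-2$, any two vertices of $H_S$ have a common neighbor in $H_S$, so $H_S$ is connected. Now let $|S|=s-2$, and let $h$ be the number of vertices of $H_S$. All degrees in $H_S$ are $(1+O(\eta))h/2$, and any two vertices have $(1+O(\eta))h/4$ common neighbors. If $W$ is the transition matrix of the simple random walk on $H_S$, then $W^2$ has off-diagonal entries $(1+O(\eta))/h$ and diagonal entries $O(1/h)$. Hence $W^4$ has trace $1+O(\eta)$. The eigenvalues of $W$ are real and include $1$, so the second is $O(\eta^{1/4})$, which is less than $1/s$.

The result of Alev and Lau therefore applies. After $t_0=\lceil s^2\ln(2J)\rceil=O(\ell^4)$ steps, every transition probability of the down-up walk is at least $1/(2J)$. Let $\nu$ be uniform on complete $s$-sets. Join $F$ to $F'$ by $t_0$ steps of the walk conditioned on these endpoints, recording the intermediate $(s-1)$-sets as well. When the endpoints are independent, each trajectory is at most twice as likely as it is for the stationary walk. The stationary walk is at a given set at a given time with probability at most $n/J$.

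Lemma 5 applies with $\rho=2n/J$ and gives load $O(\ell^6)$, which is less than $\ell^7$. By Theorem 4 and Lemma 2, $G$ realizes all matrices of size up to a constant multiple of $J/n$. Since $J\le d(G)$, both claims follow from (10) and (11). //

For an arbitrary graph we must find both the non-interacting pairs and a large connected part of $\Gamma(H)$. Part (a) below uses a known recursion for counting cliques (see Fox et al. 2020). The sets used in part (b) are the open irredundant sets of the complementary graph (Farley and Shacham 1983).

**Lemma 8** *(a) If $G$ has $n$ vertices and $M(G)\ge2n^{2k}$, then $G$ has an induced subgraph $O_k*H$ with $M(H)\ge M(G)/n^{2k}$.*

*(b) For every graph $H$, the component of the empty set in $\Gamma(H)$ has at least $M(H)$ vertices.*

*Proof:* (a) Let $G_{ij}$ be the subgraph induced on the common neighbors of non-adjacent vertices $i$ and $j$. Fix $i$. The map $C\mapsto C-i$ is injective on the cliques of $G$. If $C-i$ is not a clique of $G-i$, then $i\in C$ and $C-i$ can be extended by a vertex $j\ne i$. This $j$ is not adjacent to $i$, and $C-i$ is a clique of $G_{ij}$. Thus $M(G)\le M(G-i)+\sum_jM(G_{ij})$.

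Passing to an induced subgraph does not increase $M$, so induction gives $M(G)\le1+\sum M(G_{ij})$, with the sum taken over all non-edges. If $M(G)\ge2$, some non-edge therefore has $M(G_{ij})\ge M(G)/n^2$. Apply this step $k$ times.

(b) For a clique $C$, choose a minimal $F\subseteq C$ such that $C=\{j:F+j\text{ is complete}\}$. Distinct cliques give distinct sets $F$. By minimality, for each $i\in F$ there is a vertex $j\notin C$ such that $F-i+j$ is complete. This $j$ is not adjacent to $i$. It shows that $F'-i$ and $F'$ are adjacent in $\Gamma(H)$ whenever $i\in F'\subseteq F$. Deleting the elements of $F$ one at a time gives a walk to the empty set. //

**Theorem 9** *There is a constant $c$ such that, for all large $n$, every graph $G$ on $n$ vertices realizes every integer matrix with at most $n$ rows and size at most $M(G)/n^{c\log n}$.*

*Proof:* Put $k=\lceil3c_0\log n\rceil$. If $M(G)<2n^{2k}$, the statement is empty for large $c$. Otherwise take $H$ from Lemma 8(a). The degrees of $\Gamma(H)$ are at most $n$. By Lemma 8(b), a depth-first tour of a spanning tree of one component has at least $M(H)$ terms, and it visits each set at most $n+1$ times.

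For large $c$, the list in Lemma 2 has at most $M(H)$ items. Place its $t$-th item at the $t$-th term of the tour, and route every incidence along the tour. Each term is used by $O(n)$ walks, so the load is $O(n^2)$, which is less than $n^3$. Theorem 4 completes the proof. //

## 5 The Hammersley-Clifford Theorem with Zeros

For strictly positive distributions, quadratic equations decide factorization. We now determine what replaces them when zeros are allowed. The first part of the next theorem applies to any polynomial test, whether or not the polynomials form an ideal basis.

**Theorem 10** *Let $N\ge2$ be an integer. Suppose that $G$ realizes every matrix with at most four rows and size at most $N+19$.*

*(a) There is a distribution $P$ with nice support that satisfies every polynomial equation of degree less than $2^N$ valid for the distributions that factor according to $G$, and that neither factors nor is a limit of distributions that factor.*

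*(b) Every ideal basis of $I_G$ has more than $2^N$ elements, and $\mu(G)\ge2^N$.*

*Proof:* Put $q=2^N$.

(a) Realize $B=(1\ \ q)$, for which $I_B=\langle y_1^q-y_2\rangle$. Let $P$ be proportional to the vector (2) evaluated at $y=(1,2)$. Its support is the nice set $U$. A valid equation of degree less than $q$, homogenized by means of $\sum_xp_x$, gives an element $h\in I_G$ of degree less than $q$. The monomials in (2) are square-free, so $\pi(h)$ has degree less than $q$ in $y_1$. Since $\pi(h)\in I_B$, it is zero, and hence $h(P)=0$. On the other hand, Lemma 1 gives an element of $I_G$ that maps to $y_1^q-y_2$, which is nonzero at $(1,2)$. So $I_G$ does not vanish at $P$.

(b) The degree bound follows from (a). For the number of elements, realize
$$B=\begin{pmatrix}1&1&q&0&0&0\\1&0&0&1&0&0\\0&1&0&0&1&0\\0&0&1&0&0&1\end{pmatrix}.$$
For $0\le a\le q$, the only monomials of $B$-degree $(q,a,q-a,1)$ are $y_3y_4^ay_5^{q-a}$ and $y_6y_1^ay_2^{q-a}$. They are coprime, so $\langle y_1,\dots,y_6\rangle I_B$ is zero in that degree. Their $q+1$ differences are thus linearly independent modulo $\langle y_1,\dots,y_6\rangle I_B$, and every basis of $I_B$ has at least $q+1$ elements. Now apply Lemma 1. //

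Combining Theorem 10 with Section 4 and the upper bound (1) gives the following.

**Corollary 11** *There is a constant $c$ such that, for large $n$,*
$$3^n/n^c\le\log\mu(O_n)\le5n\,3^n.$$
*Almost every graph satisfies $\log\mu(G)=d(G)^{1+o(1)}$. Every graph on $n$ vertices with $M(G)\ge n^{c\log n}$ satisfies $\log\mu(G)\ge M(G)/n^{c\log n}$.*

Geiger, Meek, and Sturmfels (2002) observed that the basis elements in their examples were iterated ratios of cross-product ratios. An identity built from $t$ cross-product ratios has degree at most $2t$ once denominators are cleared. A characterization of $O_n$ by such identities must therefore include one that contains at least $2^{3^n/n^c-1}$ of them, counted with repetition.

The same growth governs the supports of limit distributions. The maximal proper supports correspond to the facets of the *marginal polytope*, the convex hull of the columns of $A(G)$. For $O_n$ this is the Bell polytope of $n$ parties with two binary measurements each. Werner and Wolf (2001) described the $2^{2^n}$ facets of its projection onto the full correlations.

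**Proposition 12** *For a constant $c$ and all large $n$, the marginal polytope of $O_n$ has between $2^{3^n/n^c}$ and $2^{2n3^n}$ facets.*

*Proof:* A facet is determined by $3^n-1$ of the $4^n$ vertices, which gives the upper bound.

For the lower bound, let $B$ have the columns $(1,\pm e_i)$ for $i\le t$. Its size is $O(t)$, and its columns span a polytope with $2^t$ facets. Realize it by Theorem 6, with $t$ as large as that theorem allows. The columns of $A(O_n)$ indexed by the nice set $U$ form a matrix $A_U$. They span a face, which has no more facets than the whole polytope. Let $\mathcal C(B)$ and $\mathcal C(A_U)$ be the cones of non-negative vectors in the two row spaces. Their extreme rays correspond to facets, so it suffices to map $\mathcal C(A_U)$ linearly onto $\mathcal C(B)$.

Lifting a basis of the integer kernel of $B$, we can make the table in (R2) linear in $w$, say $f_w(x)=\sum_j\beta_{xj}w_j$. Take the vector $\beta_x$ to be $e_j$ for $x=x_j$, and zero for the other states in the sets $T_j$. For the remaining states we can make $\beta_x$ non-negative, since $\sum_jw_j=0$ on $\ker B$. The map $h\mapsto\sum_xh(x)\beta_x$ sends $\mathcal C(A_U)$ into $\mathcal C(B)$, because $h$ is orthogonal to every $f_w$. For $g\in\mathcal C(B)$, the vector $\sum_jg_j\mathbf 1_{T_j}$ lies in $\mathcal C(A_U)$ by (R1), and it is mapped to $g$. //

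## 6 An open problem

Theorem 6 and Lemma 1 show that the two basis problems of Geiger, Meek, and Sturmfels are equivalent to each other and to the basis problem for all toric ideals. Theorem 9 limits the families of graphs in which simple bases can exist, but it is informative only when the number of cliques exceeds $n^{c\log n}$.

**Open problem:** Does Theorem 9 remain true when $n^{c\log n}$ is replaced by a polynomial in $n$?

Some loss is necessary, because a tree on $n$ vertices has $n-1$ cliques and a quadratic basis.

## References

Alev, V. L. and Lau, L. C. (2020). Improved analysis of higher order random walks and applications. *Proc. 52nd STOC*; arXiv:2001.02827.

Broder, A., Frieze, A., and Upfal, E. (1994). Existence and construction of edge-disjoint paths on expander graphs. *SIAM J. Comput.* 23.

De Loera, J. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* 41.

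Develin, M. and Sullivant, S. (2003). Markov bases of binary graph models. *Ann. Comb.* 7.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26.

Dobra, A. (2003). Markov bases for decomposable graphical models. *Bernoulli* 9.

Draisma, J. and Oosterhof, F. (2018). Markov random fields and iterated toric fibre products. *Adv. Appl. Math.* 97.

Farley, A. and Shacham, N. (1983). Senders in broadcast networks: open irredundancy in graphs. *Congr. Numer.* 38.

Fox, J., Roughgarden, T., Seshadhri, C., Wei, F., and Wein, N. (2020). Finding cliques in social networks: a new distribution-free model. *SIAM J. Comput.* 49.

Geiger, D., Meek, C., and Sturmfels, B. (2002). Factorization of discrete probability distributions. *Proc. 18th UAI*.

Geiger, D., Meek, C., and Sturmfels, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* 34.

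Hillar, C. and Sullivant, S. (2012). Finite Gröbner bases in infinite dimensional polynomial rings and applications. *Adv. Math.* 229.

Král', D., Norine, S., and Pangrác, O. (2010). Markov bases of binary graph models of $K_4$-minor free graphs. *J. Combin. Theory Ser. A* 117.

Petrović, S., Thoma, A., and Vladoiu, M. (2019). Hypergraph encodings of arbitrary toric ideals. *J. Combin. Theory Ser. A* 166.

Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. American Mathematical Society.

Valiant, L. and Brebner, G. (1981). Universal schemes for parallel communication. *Proc. 13th STOC*.

Werner, R. and Wolf, M. (2001). All-multipartite Bell-correlation inequalities for two dichotomic observables per site. *Phys. Rev. A* 64.
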